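# The computational power of spectral graph segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In learned spectral segmentation one graph serves all images. Each image selects a subgraph, and the signs of its Normalized Cut eigenvector label the detected features. We determine which segmentation rules can be expressed in this way by graphs of polynomial size that may contain hidden nodes. With integer weights of polynomially many bits, they are exactly the rules computable in nonuniform unbounded-error logarithmic space, PL/poly. With nonnegative weights and polynomially controlled degrees, eigengaps and margins, they are exactly those of nonuniform quantum logarithmic space, BQL/poly. One node per feature suffices in both cases. If in addition the spectrum shows two clusters, and a feature may have polynomially many nodes, the class is deterministic logarithmic space, L/poly. As a consequence, negative weights, clique potentials of any fixed order and cascades of any fixed depth, all of polynomial size and precision, can be replaced by one unweighted graph of polynomial size.

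## 1 INTRODUCTION

Normalized Cut (Ncut) [22] turns pairwise affinities into a global segmentation. Meila-Shi [17] and Bach-Jordan [3] learned the affinities from examples. Cour-Gogin-Shi [6], building on [7], proposed something stronger: to store knowledge of objects in one graph over all possible features, and to recall it by running Ncut on the subgraph of the features seen in an image. They reported that such a graph can learn XOR and that ternary clique potentials beat binary ones on rectangles. They also presented Ncut as an efficient substitute for Markov Random Field (MRF) inference.

This leaves open what knowledge a graph can hold. For the perceptron, XOR marks the limit of the model. For Ncut we know of no earlier description of the limit. The difficulty is that an image acts on the graph only by deleting nodes, while the output depends implicitly on an irrational eigenvalue that changes from image to image.

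We give the limit exactly, up to polynomial factors in size, in three regimes. The graphs may contain *permanent* nodes, present in every image like the Face and Non-Face nodes of [6]. Two ideas carry the proof. First, comparing all pairs of eigenvalues at once gives an explicit rational formula for the Ncut eigenvector, of polynomial size even when the eigengap is exponentially small. Second, the normalization provides fan-out. A detected feature changes the degree of each of its neighbors, so a single node can control many parts of a computation.

The closest earlier results concern a matrix given as input. Hoang-Thierauf [12] showed that counting positive and negative eigenvalues is complete for PL. Root finding gives algebraic eigenvalues in NC³ [18], and in the #L hierarchy according to [13], but these bounds do not put the sign of an eigenvector entry in PL. Ta-Shma [23], Fefferman-Lin [9] and Fefferman-Remscrim [10] identified well-conditioned linear algebra with quantum logspace. Doron-Sarid-Ta-Shma [8] related the second eigenvalue of a stochastic matrix to randomized logspace. Our upper bounds in the two stable regimes are applications of those ideas. The gap-free upper bound, and the matching constructions by node deletion in one fixed graph, are to our knowledge new.

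We borrow several other tools. Rational approximation of the sign function [19] was brought to counting classes by Beigel-Reingold-Spielman [4] and Ogihara [20]. Storing a computation in an eigenvector is Kitaev's clock construction [15]. Doubling nodes to remove negative weights appears in Jordan-Gosset-Love [14], and Watrous [25] characterized PL by unitary computations.

Sec. 2 states the model and the main theorem. Sec. 3 proves the upper bounds and Sec. 4 constructs the graphs. Sec. 5 returns to clique potentials and MRFs.

## 2 PROBLEM SETUP

### 2.1 GRAPHS AND SEGMENTATION RULES

There are $n$ possible features. An image is a vector $z\in\{0,1\}^n$, with $z_j=1$ when feature $j$ is detected. Put $y_j=1-2z_j$. A *rule* $f$ gives each detected feature $i$ a label $f_i(z)=\pm1$. We regard $f_i$ as an arbitrary Boolean function of the other $n-1$ bits. All statements concern sequences of rules, one for each $n$, and "poly" means bounded by a polynomial in $n$ that does not depend on $z$ or $i$.

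A *graph* is a symmetric matrix $W$ on a node set $V$, with loops allowed. Each node is either permanent or *attached* to one feature. In [6], for example, each edge feature has two attached nodes, one per polarity. One node attached to feature $i$ is its *label node*, also written $i$. One permanent node $r$ marks the foreground.

The image $z$ keeps the permanent nodes and the nodes attached to detected features. Let $W(z)$ be the resulting submatrix and $D(z)$ its diagonal matrix of degrees $d_v$, which must be positive. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of
$$W(z)X=\lambda D(z)X ,$$
and let $X$ be an eigenvector for $\lambda_2$. Write $M=D^{-1/2}WD^{-1/2}$, and let $\phi$ be the unit vector proportional to $D^{1/2}X$.

**Definitions** The graph *realizes* $f$ if, for every $z$, $\lambda_2$ is simple and $\operatorname{sign}(X_iX_r)=f_i(z)$ for every detected $i$.

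It is *stable* if its weights are nonnegative reals and there is a polynomial $p$ such that $|V|\le p$ and, for every $z$,
$$1/p\le d_v\le p,\qquad \lambda_1-\lambda_2\ge 1/p,\qquad \lambda_2-\lambda_3\ge 1/p,\qquad |\phi_r|,\ |\phi_i|\ge 1/p$$
for all present nodes $v$ and detected features $i$. It is *clustered* if it is stable and, for every $z$,
$$1-\lambda_3\ge 2(1-\lambda_2).$$

Stability keeps the graph away from the three degeneracies that can stop the gradient descent of [6], and gives the labels a margin. The last condition is of the kind used to certify spectral clustering [21].

### 2.2 THREE KINDS OF PROGRAMS

A rule belongs to one of the following classes if each $f_i$ has a program of the stated kind and of poly size.

**L/poly.** A deterministic branching program: an acyclic graph in which every non-sink node reads one bit of $z$ and follows the corresponding edge.

**BQL/poly.** A quantum branching program. It starts from a fixed state of dimension $q$ and applies $T$ quantum channels, the $t$-th chosen by a prescribed bit $z_{j(t)}$. A final measurement returns $f_i(z)$ with probability at least $2/3$. The size is $qT$.

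**PL/poly.** A skew program: a sequence of integers starting from $g_1=1$, each later term being $g_a+g_b$, $-g_a$ or $y_jg_a$ for earlier terms $g_a,g_b$. The last term is nonzero and has sign $f_i(z)$. Equivalently, $f_i$ is the sign of a poly-size determinant with entries affine in $z$ and poly-bit integer coefficients; see [2][16].

These are the usual nonuniform classes, and L/poly ⊆ BQL/poly ⊆ PL/poly ⊆ P/poly. None of the inclusions is known to be strict.

### 2.3 MAIN THEOREM

**Theorem 2.1 (Power of Ncut segmentation)**

*(A) The following are equivalent:*

1. *$f$ is in PL/poly;*
2. *$f$ is realized by graphs with poly nodes and poly-bit integer weights of either sign;*
3. *$f$ is realized by such graphs with positive weights and one node per feature;*
4. *$f$ is realized by simple unweighted graphs with poly nodes and two nodes per feature.*

*(B) $f$ is realized by stable graphs if and only if it is in BQL/poly. One node per feature suffices.*

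*(C) $f$ is realized by clustered graphs if and only if it is in L/poly. Here a feature may have poly attached nodes.*

The graphs we construct for (A4) meet every condition for being clustered except the lower bound on $|\phi_i|$. So the margin condition cannot be dropped from (B) or (C) without returning to PL/poly.

## 3 FROM GRAPHS TO PROGRAMS

### 3.1 RATIONAL FUNCTIONS OF AN IMAGE

The power method used in [3] makes $X$ explicit, but its number of steps grows with the inverse eigengap, which may be exponential. We use rational functions instead.

Let $\mathcal G$ be the class of integer functions of $z$ computed by skew programs of poly size. Their values have poly bits. A skew program is linear in its initial constant, so running one program on the output of another multiplies them. Thus $\mathcal G$ is closed under sums and products of poly many scalars or poly-size matrices. It is also closed under poly-size determinants, since a determinant is an entry of such a matrix product [16].

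Let $\mathcal R$ consist of the quotients $g/h$ with $g,h\in\mathcal G$ and $h$ never zero. By common denominators and Cramer's rule, $\mathcal R$ is closed under the same sums and products, and under inversion of matrices that are invertible for every $z$. We apply these closure properties only a constant number of times in succession. The sign of a nowhere vanishing $g/h$ is that of $gh$, so it is in PL/poly.

For an integer $B\ge1$ and an even integer $k\geq 2$, put, following Newman [19],
$$\psi(x)=\prod_{j=-B}^{B}(2^j+x)^k,\qquad \rho(x)=\frac{\psi(x)-\psi(-x)}{\psi(x)+\psi(-x)}.$$
The denominator is positive on $\mathbb R$, the function $\rho$ is odd, and $|\rho|\le1$. For $x>0$ every ratio $|2^j-x|/(2^j+x)$ is at most 1. For $2^{-B}\le x\le2^B$ one of them is at most $1/3$. Hence
$$|\rho(x)-\operatorname{sign}x|\le 2\cdot3^{-k}\qquad\text{if }x=0\text{ or }2^{-B}\le|x|\le2^B. \tag{1}$$

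### 3.2 AN EXPLICIT FORMULA FOR THE NCUT EIGENVECTOR

The next theorem gives (A2) ⇒ (A1). It allows the weights themselves to depend on the image.

**Theorem 3.1 (Labels without an eigengap)** *Let a graph with poly nodes have symmetric weights $W_{uv}(z)$ in $\mathcal G$. If it realizes $f$, then $f$ is in PL/poly.*

*Proof.* Let $N=|V|$. Define an $N\times N$ matrix $A(z)$ as $D^{-1}W$ on the present nodes and $-C$ times the identity on the absent ones. Here $C$ is a poly-bit integer exceeding the spectral radius of $D^{-1}W$ for every $z$. The entries of $A$ are in $\mathcal R$, and its second eigenvalue is still $\lambda_2$.

Since $A$ is similar to a symmetric matrix by a diagonal scaling,
$$A=\sum_{a=1}^N\lambda_aP_a ,$$
where the $P_a$ are mutually annihilating idempotents of trace one. On the present nodes $P_2=XX^TD/(X^TDX)$, so $(P_2)_{ir}$ has the sign of $X_iX_r$.

*Separation.* There is $B=$ poly such that, for every $z$ and every detected $i$:

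- nonzero differences $|\lambda_a-\lambda_b|$ lie in $[2^{-B},2^B]$;
- the entries of every $P_a$ are at most $2^B$ in modulus;
- $|(P_2)_{ir}|\ge2^{-B}$.

The upper bounds hold because the degrees are positive integers with poly bits. For the lower bounds, let $c$ be the product of the degrees, so that $cA$ is an integer matrix with poly-bit entries. A nonzero algebraic integer of degree at most $d$, whose conjugates have modulus at most $H\ge1$, has modulus at least $H^{-d}$. Apply this to $c(\lambda_a-\lambda_b)$, with $d=N^2$. Apply it also, with $d=N$, to
$$\operatorname{adj}(c\lambda_2I-cA)_{ir}=(P_2)_{ir}\prod_{a\ne2}c(\lambda_2-\lambda_a).$$
In both cases the conjugates are obtained by substituting other eigenvalues of $cA$, so $H=2^{\rm poly}$.

*Ranking the eigenvalues.* Let $\operatorname{Tr}_2$ be the trace over the second tensor factor, and define
$$R=\operatorname{Tr}_2\,\rho(A\otimes I-I\otimes A)=\sum_a\Big(\sum_b\rho(\lambda_a-\lambda_b)\Big)P_a. \tag{2}$$
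By (1), the coefficient of $P_a$ lies in $[-N,N]$ and is within $2N3^{-k}$ of the integer
$$n_a=\#\{b:\lambda_b<\lambda_a\}-\#\{b:\lambda_b>\lambda_a\}.$$
This integer is a strictly increasing function of $\lambda_a$. As $\lambda_2$ is simple, $n_a=N-3$ exactly when $a=2$.

Let $\ell$ be the polynomial of degree $2N$ that equals 1 at $N-3$ and vanishes at the other integers of $[-N,N]$. On that interval $|\ell'|\le(2N)^{2N}$. Every entry of $\ell(R)-P_2$ is therefore at most
$$N2^B\cdot(2N)^{2N}\cdot2N3^{-k}$$
in modulus, which is less than $2^{-B}$ for some $k=$ poly. Thus $\ell(R)_{ir}$ has sign $f_i(z)$ whenever $z_i=1$.

Formula (2) and the evaluation of $\ell$ use a constant number of the operations of Sec. 3.1. Hence $\ell(R)_{ir}$ is in $\mathcal R$. Fixing $z_i=1$ gives a program for $f_i$. ∎

### 3.3 STABLE AND CLUSTERED GRAPHS

In a stable graph we may round the weights to $O(\log n)$ bits while changing $M$ and $D^{-1}W$ by less than any prescribed 1/poly. All estimates in this subsection tolerate such an error. We give the rounded weights as advice to a logspace machine. Unrolling the machine, with its classical configuration as part of the state, gives a branching program of the same type and of poly size.

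**Prop. 3.2 (Stable graphs)** *A rule realized by stable graphs is in BQL/poly.*

*Proof.* We use the following result [23][10]. For a Hermitian matrix of poly dimension and bounded norm, a quantum logspace machine can approximate the spectrum to any additive 1/poly, with error probability 1/poly. If the inverse has poly norm, it can approximate each entry of the inverse in the same way.

Put $h=1/(12p^3)$, and use the first algorithm to find $\tau\in[\lambda_2+h,\lambda_2+3h]$. The other eigenvalues are at distance at least $1/(2p)$ from $\tau$, so
$$\Big|(\tau I-M)^{-1}_{ir}-\frac{\phi_i\phi_r}{\tau-\lambda_2}\Big|\le2p .$$
The fraction has modulus at least $1/(3hp^2)=4p$. Estimating the entry to within $p$ gives the label. ∎

**Prop. 3.3 (Clustered graphs)** *A rule realized by clustered graphs is in L/poly.*

*Proof.* The lazy random walk $P=(I+D^{-1}W)/2$ has eigenvalues $\mu_a=(1+\lambda_a)/2\ge0$. The hypotheses give
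$$\mu_3\le\mu_2^2,\qquad \frac1{2p}\le\mu_2\le1-\frac1{2p}.$$
With $\pi_r=d_r/\sum_vd_v$,
$$P^t_{ir}-\pi_r=\sqrt{d_r/d_i}\,\big(\mu_2^t\phi_i\phi_r+e_t\big),\qquad|e_t|\le\mu_2^{2t}. \tag{3}$$
For $t=$ poly, a randomized logspace machine can estimate entries of $P^t$ to any 1/poly by simulating walks. It can therefore estimate $\operatorname{tr}P^t-1$, which lies between $\mu_2^t$ and $p\mu_2^t$.

Put $\theta=1/(4p^2)$. Estimate this trace to within $\theta/4$ for $t=1,2,\dots$, and stop at the first estimate that is at most $\theta$. This happens at $t=$ poly. The estimates at $t-1$ and $t$ give
$$\frac{3\theta}{8p^2}\le\mu_2^t\le\frac1{2p^2}.$$
So (3) has the sign of $\phi_i\phi_r$ and modulus at least 1/poly, and a further simulation finds that sign. Finally, take the majority of $O(n)$ runs and fix random bits that work for all $2^n$ images [1]. ∎

## 4 FROM PROGRAMS TO GRAPHS

### 4.1 ONE NODE PER FEATURE

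A *chain* consists of an initial vector $e$ and matrices $A_t^0,A_t^1$ for $1\le t\le T$. On image $z$ it computes
$$v_0=e,\qquad v_t=A_t^{z_{j(t)}}v_{t-1}.$$
It *computes $f_i$* if a designated coordinate of $v_T$ always has sign $f_i(z)$ and modulus at least $1/3$. Let $\Gamma\ge1$ bound the norms of $e$, of all the matrices, and of all products of consecutive matrices selected by any $z$.

A skew program of size $S$ is an integer chain with $\Gamma\le3^S$: step $t$ writes $g_t$ into coordinate $t$.

A quantum program is a chain on the real space of Hermitian matrices, with the Frobenius norm. A last step writes the expected outcome of the measurement into one coordinate. Channels contract the trace norm of Hermitian matrices, so $\Gamma\le\sqrt q$.

The next theorem therefore proves (A1) ⇒ (A3) and, with Prop. 3.2, all of (B).

**Theorem 4.1 (Fan-out through the degrees)** *Suppose each $f_i$ is computed by a chain of poly length and dimension, with bound $\Gamma$. Then $f$ is realized by a graph with poly nodes, positive weights and one node per feature. The stability inequalities hold with $p$ polynomial in $n$ and $\Gamma$. If the chains are integral, the weights can be rescaled to integers bounded by a polynomial in $n$ and $\Gamma$.*

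*Proof.* **Step 1: a quadratic form with a switched diagonal.** Introduce one scalar variable $c$. For each chain introduce vector variables $v_t,a_t^0,a_t^1$ for $1\le t\le T$, and read $v_0$ as $ce$. Summing over all chains, define the quadratic forms
$$Q=\sum_t\sum_{\beta=0,1}\|v_t-A_t^\beta v_{t-1}-a_t^\beta\|^2,\qquad \Delta(z)=\sum_t\|a_t^{z_{j(t)}}\|^2 .$$
Identify them with positive semidefinite $N\times N$ matrices. The first does not depend on $z$. The second is diagonal and affine in $z$:
$$\Delta(z)=\Delta_0+\sum_jz_j\Delta_j .$$

The kernel of $Q+\Delta(z)$ is a line, parametrized by $c$, on which the $v_t$ are $c$ times the states of the chains. Suppose the form takes the value $\epsilon^2$ at some vector. Subtract the kernel vector with the same $c$. For the difference,
$$\|v_t-A_t^{z_{j(t)}}v_{t-1}\|\le2\epsilon,\qquad \|v_t\|\le2T\Gamma\epsilon,\qquad \|a_t^\beta\|\le\epsilon+(1+\Gamma)\,2T\Gamma\epsilon .$$
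Also, the kernel vector with $c=1$ has norm polynomial in $n$ and $\Gamma$.

Let $x=x(z)$ be the unit kernel vector with $x_c>0$, and let $o_i$ be the output coordinate of chain $i$. We have found $\eta\in(0,1]$, inverse polynomial in $n$ and $\Gamma$, such that
$$\text{the second smallest eigenvalue of }Q+\Delta(z),\quad x_c,\quad\text{and}\quad f_i(z)\,x_{o_i}\quad\text{are all at least }\eta. \tag{4}$$

**Step 2: the graph.** Take two permanent nodes $u^+,u^-$ for each of the $N$ coordinates, one further permanent node $0$, and the feature nodes $1,\dots,n$. The reference node is $c^+$.

Let $F$ exchange $u^+$ with $u^-$ and vanish on the nodes $0,\dots,n$. Let $b$ be the vector with $b_0=\lceil3n/\eta\rceil$ and all other entries 1. Define a symmetric matrix $E$ by
$$E(u^\sigma,v^\tau)=-\tfrac12\sigma\tau Q_{uv},\qquad E(j,u^\sigma)=(\Delta_j)_{uu}+\sigma\,[\,j\ge1\text{ and }u=o_j\,],$$
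with zeros between the nodes $0,\dots,n$. Put
$$W=bb^T-\tfrac12F+\delta E .$$
All weights are positive for small $\delta>0$. In the rest of the proof, the constants in $O(\cdot)$ are polynomial in $n$ and $\Gamma$ and do not depend on $\delta$.

**Step 3: the spectrum.** Fix $z$, and let $m$ be the sum of $b_v$ over the present nodes. At $\delta=0$ the paired nodes have degree $m-\frac12$, and node $j$ has degree $b_jm$.

Call a vector *odd* if it has the form $(w,-w,0)$ on the $+$ nodes, the $-$ nodes and the rest. At $\delta=0$ the odd vectors form an eigenspace with eigenvalue
$$\lambda^0=1/(2m-1).$$
On their orthogonal complement the form of $W$ is $(b^TX)^2$ minus a nonnegative form. So that complement carries the eigenvalue 1 and otherwise only eigenvalues at most 0.

We use first-order perturbation theory for a symmetric matrix. Suppose an eigenspace is separated by $g$ from the rest of the spectrum, and the perturbation has norm $\epsilon\le g/4$. Then its eigenvalues move by the eigenvalues of the compressed perturbation, up to a constant times $\epsilon^2/g$. If the top eigenvalue of the compression has gap $\gamma$, the corresponding eigenvectors agree up to a constant times $\epsilon/g+\epsilon^2/(g\gamma)$.

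In the basis $(e_{u^+}-e_{u^-})/\sqrt2$, the matrix $E$ compresses to $-Q$, and the change in degrees $\operatorname{diag}(E\mathbf 1)$ compresses to $\Delta(z)$. The change in $M$ therefore compresses to
$$-\frac{\delta}{m-\frac12}\big(Q+\lambda^0\Delta(z)\big)+O(\delta^2).$$
The matrix in parentheses annihilates $x$ and dominates $\lambda^0(Q+\Delta(z))$. By (4), for $\delta$ a sufficiently small inverse polynomial in $n$ and $\Gamma$,
$$\lambda_2=\lambda^0+O(\delta^2),\qquad\lambda_2-\lambda_3\ge\frac{\delta\lambda^0\eta}{2m},\qquad X=(x,-x,0)+O(\delta). \tag{5}$$

**Step 4: the labels.** The entries $X_i$ have order $\delta$, so (5) does not yet give their signs. Put
$$\alpha=b^TX,\qquad\omega=\sum_u(X_{u^+}+X_{u^-}),\qquad\kappa=2\sum_{i\text{ detected}}x_{o_i}.$$
Note that $(E\mathbf1)^T(x,-x,0)=\kappa$ and $|\kappa|\le2n$. The orthogonality $\mathbf 1^TDX=0$, and the sum of the eigenvector equations over the paired nodes, read
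$$m\alpha-\tfrac12\omega+\delta\kappa=O(\delta^2),\qquad 2N\alpha-\tfrac12\omega=\tfrac12\omega+\lambda^0\delta\kappa+O(\delta^2).$$
Eliminating $\omega$ gives
$$(m-N)\alpha=-\delta\kappa(1+\lambda^0/2)+O(\delta^2).$$
Since $m-N\ge b_0$, we get $|\alpha|\le\delta\eta+O(\delta^2)$. The eigenvector equation at a detected feature is
$$\lambda_2d_iX_i=\alpha+2\delta x_{o_i}+O(\delta^2).$$
By (4), the right side has sign $f_i(z)$ and modulus at least $\delta\eta/2$. Also $X_{c^+}\ge\eta/2$. With (5), this proves realization and the stability bounds. For integral chains, take $1/\delta$ to be an integer and multiply $W$ by $2/\delta$. ∎

### 4.2 TWO HEAVY TERMINALS

The remaining two constructions share a device.

**Lemma 4.2 (Ncut with two terminals)** *Let a connected graph, the core, have positive integer weights, sum of degrees at most $\nu$, and two marked nodes $s^+,s^-$. Attach $H$ leaves to each marked node by unit edges, where $H\ge C\nu^6$ and $C$ is a large absolute constant. Then*
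$$(\nu+4H)^{-2}\le1-\lambda_2\le\nu/H,\qquad1-\lambda_3\ge\nu^{-2}.$$
*Let $u$ be the function on the core that equals $\pm1$ at $s^\pm$ and is harmonic elsewhere. With $X^TDX=4H$ and a suitable sign, $|X_v-u_v|=O(\nu^5/H)$ on the core.*

*Proof.* The numbers $1-\lambda_a$ are the min-max values of $\mathcal D(X)/X^TDX$, where
$$\mathcal D(X)=\sum_{\text{edges}}W_{vw}(X_v-X_w)^2 .$$
Functions that are constant on each terminal and its leaves, and zero elsewhere, give $1-\lambda_2\le\nu/H$.

If $X$ vanishes at both terminals, Cauchy-Schwarz along a path shows that $X_v^2$ is at most $\nu$ times the energy in the core. A leaf contributes equally to $\mathcal D(X)$ and to $X^TDX$. Hence
$$X^TDX\le\nu^2\mathcal D(X), \tag{6}$$
which gives the bound on $\lambda_3$. The same path argument on the whole graph, for a function that changes sign, gives the lower bound on $1-\lambda_2$.

The normalized eigenvector has $\mathcal D(X)\le4\nu$ and $|X_{s^\pm}|\le2$, so $|X_v|\le4\nu$ on the core. Each leaf carries the value of its terminal divided by $\lambda_2$. Orthogonality to constants and the normalization now give
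$$X_{s^+}+X_{s^-}=O(\nu^2/H),\qquad X_{s^+}^2+X_{s^-}^2=2+O(\nu^3/H).$$
After a choice of sign, $X_{s^\pm}=\pm1+O(\nu^3/H)$.

At the other core nodes, $(D-W)X=(1-\lambda_2)DX$, and the right side has norm $O(\nu^3/H)$. By (6), the Laplacian with zero boundary values has an inverse of norm at most $\nu^2$. Together with the maximum principle for the boundary error, this proves the last claim. ∎

### 4.3 UNWEIGHTED GRAPHS

The next proposition gives (A1) ⇒ (A4). Since (A3) and (A4) are special cases of (A2), it completes (A).

**Prop. 4.3 (Unit weights suffice)** *Every rule in PL/poly is realized by simple unweighted graphs with poly nodes and two nodes per feature.*

*Proof.* **Step 1: orthogonal layers.** We simulate a skew program on an even number of wires, initially holding $(1,0,\dots,0)$, with two kinds of layers.

- A *butterfly layer* splits all wires into ordered pairs and maps each pair $(a,b)$ to $(a+b,a-b)$.
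- A *sign layer* multiplies some wires by one variable $y_j$ and leaves the others unchanged.

Keep one live wire for each value computed so far, and a supply of fresh zero wires. Pairing a value with a zero preserves it and produces a copy or a negated copy:
$$(a,0)\mapsto(a,a),\qquad(0,a)\mapsto(a,-a).$$
Copies can then be added, or multiplied by $y_j$. In each butterfly layer, pair every other live wire with a fresh zero. Pair discarded wires with each other, using one fresh zero if their number is odd, and pair the remaining zeros with each other.

A program of size $S$ thus needs $O(S)$ layers and $O(S^2)$ wires. Each layer is a positive multiple of an orthogonal matrix $U_t(z)$, and an output coordinate $o$ of $U_T\cdots U_1e_1$ has sign $f_i(z)$.

**Step 2: a signed graph.** Edges will have sign $+$ or $-$. A *neutral link* is a pair of parallel edges of opposite signs. It adds 2 to the degrees of its ends and nothing to the signed adjacency matrix $A$.

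Take a permanent node $s$ and one node for each feature. For each $i$, build a separate *block* of permanent nodes, with one node per wire at each time $0,\dots,T$.

- At time 0, join the first wire to $s$ by a $+$ edge. Join the other wires to $s$ by neutral links.
- For a butterfly layer, join consecutive times by edges carrying the entries $\pm1$ of its matrix.
- For a sign layer reading $y_j$, join the two nodes of each wire by seven paths of length two. The middle nodes of four of these paths are *loaded*: each has a neutral link to feature node $j$.
- Join feature node $i$ to the output node $o$ at time $T$ by a $+$ edge.

The sign of a path is the product of its edge signs. On a wire that is multiplied by $y_j$, give the four loaded paths sign $+$ and the other three sign $-$. On any other wire, give the loaded paths signs $+,+,-,-$ and the other three $+,+,-$.

A loaded middle node has degree $2+2z_j$, and an unloaded one has degree 2. So the sum over the seven paths of the sign divided by the middle degree is
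$$\frac4{2+2z_j}-\frac32=\frac{y_j}2\quad\text{on a multiplied wire},\qquad\frac12\quad\text{on any other wire}. \tag{7}$$

**Step 3: the unsigned graph.** Replace each node $v$ by $v^+,v^-$, and each edge $vw$ of sign $\sigma$ by the two edges $v^\tau w^{\sigma\tau}$, $\tau=\pm$. The result is simple and is connected for every $z$. Use it as the core in Lemma 4.2, with one bound $\nu$ for all images. The reference node is $s^+$ and the label nodes are the $i^+$.

By the lemma, $\lambda=\lambda_2$ is simple and positive, and $X_{s^\pm}$ is close to $\pm1$. Exchanging $+$ and $-$ is a symmetry of the graph, so $X_{v^-}=-X_{v^+}$. The values $x_v=X_{v^+}$ therefore satisfy $(\lambda D-A)x=0$ at every node of the signed graph other than $s$.

Fix a detected feature $i$. Neutral links do not appear in $A$, so block $i$ and node $i$ form a closed linear system, forced by $x_se_1$ at time 0. Its matrix is positive definite. Indeed,
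$$x^T(D-A)x=\sum_{\text{edges}}(x_v-\sigma x_w)^2 ,$$
so the path argument for (6) applies to vectors vanishing at $s$, and $1-\lambda<\nu^{-2}$. For the same reason the matrix of block $i$ alone, computed with the edge $io$ removed, is positive definite.

Eliminate the middle nodes from the latter matrix, and call the Schur complement $B$. It is block tridiagonal in time. Its diagonal block at time 0 is diagonal. Its other diagonal blocks are scalar, because all wires at a given time have the same degree and the same numbers of loaded and unloaded neighbors. By (7), its subdiagonal blocks are $-c_tU_t(z)$ with $c_t>0$.

Conjugate $B$ by the block diagonal matrix with blocks $I,U_1,U_2U_1,\dots$. It becomes a direct sum of positive definite tridiagonal matrices with negative off-diagonal entries. The inverse of such a matrix has positive entries. Hence the part of $B^{-1}e_1$ at time $T$ is a positive multiple of $U_T\cdots U_1e_1$.

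Restoring the edge $io$ and eliminating node $i$ replaces $B$ by $B+\beta e_oe_o^T$ for some real $\beta$. Both matrices are positive definite, so the ratio of their determinants, $1+\beta(B^{-1})_{oo}$, is positive. Finally,
$$x_o=\frac{x_s\,(B^{-1}e_1)_o}{1+\beta(B^{-1})_{oo}},\qquad x_i=\frac{x_o}{\lambda d_i},$$
and both have sign $f_i(z)$. ∎

Lemma 4.2 also gives the degree, gap and cluster conditions claimed after Theorem 2.1.

### 4.4 CLUSTERED GRAPHS

The signal in Sec. 4.3 may decay exponentially. To keep a margin we use electrical connectivity instead. Connectivity is monotone in $z$, so we first remove negations by Berkowitz's slice argument [5]. With Prop. 3.3, the following completes (C).

**Prop. 4.4 (Deterministic programs)** *Every rule in L/poly is realized by clustered graphs.*

*Proof.* A *switching network* is an undirected graph with two ends, whose edges are labeled by literals or constants. It accepts when the true edges connect the ends.

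A deterministic branching program is such a network, with its source and accepting sink as ends. This is because its active edges form a forest with one sink in each component. Threshold functions have monotone formulas of poly size [24], and hence networks of poly size without negated labels.

Write $|z|=\sum_jz_j$. When $|z|=k$, the literal $\neg z_j$ equals $[\sum_{l\ne j}z_l\ge k]$. Making this substitution in the network for $f_i$ gives a monotone network $g_k$ that is correct when $|z|=k$. Series and parallel composition give monotone networks for
$$h_k=\big(g_k\wedge[\,|z|\ge k\,]\big)\vee[\,|z|\ge k+1\,],\qquad0\le k\le n .$$
They satisfy
$$\sum_{k=0}^nh_k(z)-\sum_{j=1}^nz_j=[\,f_i(z)=1\,]. \tag{8}$$

Take permanent terminals $s^\pm$ joined by a unit edge, and a large integer $\Lambda$. Give each label node $i$ the following disjoint branches:

- for each $k$, an edge of weight $2\Lambda$ followed by the network $h_k$, ending at $s^+$;
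- for each $j$, an edge of weight $2\Lambda$ followed by the one-edge network $z_j$, ending at $s^-$;
- an edge of weight $\Lambda$ to $s^-$.

The nodes of the networks are permanent. An edge labeled true gets weight $\Lambda^2$. An edge labeled $z_j$ becomes a path of two edges of weight $\Lambda^2$, through a new node attached to feature $j$. Finally, add a unit edge from each internal node of a branch to the terminal of that branch. This core is connected for every $z$.

Let $S=$ poly bound the number of nodes in a branch. If its network accepts, the branch has conductance between $2\Lambda-4S$ and $2\Lambda$. Otherwise it has a cut made of at most $S$ unit edges, so its conductance is at most $S$.

Let $C_\pm$ be the total conductance of the branches from $i$ to $s^\pm$. By (8),
$$C_+-C_-=\Lambda f_i(z)+O(nS),\qquad C_++C_-\le(4n+3)\Lambda .$$
For $\Lambda$ a large multiple of $nS$, the harmonic value $u_i=(C_+-C_-)/(C_++C_-)$ has sign $f_i(z)$ and modulus at least $1/(8n+6)$. Apply Lemma 4.2 with a sufficiently large $H=$ poly and with $r=s^+$. It gives the labels, their margins and all the spectral conditions. ∎

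## 5 RESULTS

Theorem 2.1 settles representability for many rules at once. The parity of all $n$ features is in L/poly. So is the rule that marks an edge when it lies on a fully detected axis-parallel rectangle, in arbitrary clutter. Both are therefore realized by clustered graphs. We now turn to the two comparisons raised in [6].

### 5.1 HIGHER-ORDER POTENTIALS AND CASCADES

A clique potential of order $K$ defines $W_{uv}(z)$ as a sum, over the present nodes $w_3,\dots,w_K$, of table entries indexed by $(u,v,w_3,\dots,w_K)$ and symmetric in $u,v$.

A *cascade* applies graphs in stages. Each graph realizes a rule whose input bits are chosen among the original bits and the outputs of earlier stages. An output bit records whether a feature was detected and labeled foreground.

**Corollary 5.1 (One unweighted graph is enough)** *Fix $K$ and a number of stages. Consider cascades of poly graphs, each with poly nodes and with signed poly-bit integer potentials of order at most $K$. Every rule computed by such cascades is realized by single unweighted graphs with poly nodes and two nodes per feature.*

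*Proof.* The weights of each graph are in $\mathcal G$ as functions of its inputs. By Theorem 3.1, each output is the sign of a skew program in those inputs.

We compose stages as in [20]. Suppose the $\pm1$ inputs of a program of size $S$ are the signs of nowhere vanishing functions $g_j\in\mathcal G$. Substitute $\rho(g_j)$ for them, with $B=$ poly large enough for (1). The program is a polynomial of degree at most $S$ whose coefficients have total modulus at most $2^S$. Its value therefore changes by at most $2S2^S3^{-k}$, which is less than 1 for some $k=$ poly. The sign is unchanged, and the new value is in $\mathcal R$.

After a fixed number of stages the rule is still in PL/poly, and Prop. 4.3 applies. ∎

So, once permanent nodes are allowed, the ternary potentials of [6] can save at most a polynomial amount of size over binary ones.

### 5.2 COMPARISON WITH MARKOV RANDOM FIELDS

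Consider a binary MRF with attractive pairwise potentials, in the same setting. Its graph has poly nodes, nonnegative poly-bit integer weights and two permanent terminals. The labels are read from the minimum cut between the terminals, which is required to be unique.

**Corollary 5.2 (Ncut against graph cuts)** *Every rule in Theorem 2.1(A) is realized by such MRFs. The converse holds if and only if PL/poly = P/poly.*

*Proof.* It suffices to show that these MRFs realize exactly P/poly, which is a version of the P-completeness of maximum flow [11]. Minimum cuts are computable in polynomial time.

Conversely, take circuits for the $f_i$ with negations only at the inputs. Represent a literal by a permanent node joined to one terminal with weight $w$, and with weight $2w$ to a node attached to its feature. Join that attached node to the other terminal with weight $3w$.

Represent an AND or OR gate by a permanent node joined with equal weights to its two inputs and to the background or foreground terminal, respectively. Join each label node to its output gate by a unit edge. Choose $w$, and then the weight of each gate in topological order, to exceed the total weight of all later edges. Poly bits suffice.

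In a minimum cut every node must take its intended value, since otherwise flipping the first incorrect node lowers the cost. Any Boolean function occurs as $f_1$ in a rule with one extra feature, so the claim follows from Theorem 2.1(A). ∎

### 5.3 LIMITS OF THE RESULTS

Our theorems concern what a graph can represent. They do not say that gradient descent finds these graphs. The constructions use polynomially many permanent nodes and are not spatially local. Part (A) does not cover real weights of unbounded precision, and we do not know whether one node per feature suffices in part (C).
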